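# METRIC HEMIREGULARITY OF LINEAR VARIATIONAL SYSTEMS OVER PRODUCTS OF SECOND-ORDER CONES IS ∀∃ℝ-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of metric hemiregularity for canonically perturbed linear variational inequalities over products of half-lines and three-dimensional second-order cones, where the number of factors is part of the input. Deciding hemiregularity at the origin is complete for $\forall\exists\mathbb R$, the second level of the hierarchy given by the first-order theory of the reals. The same holds for solvability at all parameter values, the Q-property of complementarity theory. Both problems remain hard for systems that are strongly metrically subregular at the origin. In contrast, metric regularity, strong regularity, strong subregularity and strong hemiregularity of these systems at the origin all belong to $\forall\mathbb R$. Thus hemiregularity has no polynomial-time computable universal criterion, such as the coderivative criterion for metric regularity, unless $\forall\exists\mathbb R=\forall\mathbb R$. Without any complexity assumption, we obtain systems that are not hemiregular but whose unsolvable rational parameters all have exponential bit length.

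**Keywords.** Variational systems, metric hemiregularity, semiregularity, second-order cone complementarity, Q-property, theory of the reals

## 1 Introduction

The subject of this paper is the canonically perturbed variational inequality

$$0\in q+Mz+N(z;K). \tag{1.1}$$

Here $z\in\mathbb R^n$ is the unknown, $q\in\mathbb R^n$ is the parameter, $M$ is a square matrix, and $N(\cdot;K)$ is the normal cone mapping of a *block cone* $K$. By this we mean a Cartesian product of copies of $\mathbb R_+$ and of the second-order cone

$$\mathbb L:=\{(t,v)\in\mathbb R\times\mathbb R^2\mid \|v\|\le t\}.$$

Since $K$ is self-dual, the solution map of (1.1) is

$$S(q):=\{z\mid K\ni z\perp Mz+q\in K\}. \tag{1.2}$$

We put $F(z):=Mz+N(z;K)$, so that $S(q)=F^{-1}(-q)$. The cone $\mathbb L$ is a copy of the cone of positive semidefinite matrices of order two. Hence (1.2) is also the block-diagonal semidefinite complementarity problem with blocks of order at most two.

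Aragón Artacho and Mordukhovich [2] studied *metric hemiregularity*, the version of metric regularity in which the domain point is frozen, together with its strong counterpart. The same property appears as Lipschitz lower semicontinuity of the inverse in [15] and as semiregularity in [16]; see also [6]. For a bounded linear operator it is surjectivity [2, Proposition 5.2], and so it can be tested on the adjoint. Metric regularity retains a dual test, the coderivative criterion, for all closed-graph mappings between finite-dimensional spaces [18]. It is natural to ask whether hemiregularity has a comparable test, at least for the model system (1.1).

We answer this question by locating hemiregularity exactly. *For rational $M$ and a block cone $K$, deciding whether $F$ is hemiregular at the origin is $\forall\exists\mathbb R$-complete. So is deciding whether $F$ is surjective. Hardness holds already when $F$ is strongly subregular at the origin* (Theorem 6.1). In other words, every sentence "for all $x$ there is $y$ such that given polynomial inequalities hold" can be translated in polynomial time into hemiregularity of one system (1.1). Metric regularity and the three strong properties of [2] need only universal quantifiers (Theorem 3.1). The number of factors of $K$ is unbounded in the hardness result, and $M$ is not required to be symmetric or monotone.

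Surjectivity of $F$ is known as the *Q-property*. Characterizing it is a classical problem already for $K=\mathbb R^n_+$; see [7, 11, 14]. For symmetric cones see [12], and see [19] for recent characterizations in special classes. Unique solvability for all $q$ is co-NP-complete when $K=\mathbb R^n_+$ [8], and hardness results for surjectivity of piecewise linear networks appear in [10]. The closest results to ours are those of Bürgisser and Cucker [5] and of Schaefer and Štefankovič [20]. They show that surjectivity is complete for the second level when the mapping is given by an algebraic circuit, or is a polynomial mapping between products of lines and intervals. Another complete problem concerns the Hausdorff distance of semialgebraic sets [13]. We know of no earlier $\forall\exists\mathbb R$-hardness result for (1.1).

Two features of (1.1) obstruct the usual reductions. First, every equation has its own free parameter. If a computation is encoded with auxiliary variables, then $q$ can falsify each of its steps. We overcome this by a *calibration* device, which produces a solution whenever $q$ distorts the computation by more than a doubly exponentially small amount. Second, under strong subregularity the unsolvable parameters form an open set, while $S(q)$ is finite for generic $q$. An existential quantifier over a continuum must therefore be carried by solutions that survive perturbations. For this we combine the standard deformation of a polynomial to one with finitely many critical points (see [3]) with degree theory. Repeated squaring is used as in [5, 13, 20], and the encoding by fixed points of algebraic circuits is in the spirit of [9].

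Section 2 collects definitions and cited tools, and Section 3 gives the upper bounds. Section 4 turns a sentence into a stable fixed point problem. Section 5 develops the calibration device. Section 6 assembles the variational system and proves the main theorem and its consequences.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Pi_C$ is the projection onto a closed convex set $C$, and $t^+:=\max\{t,0\}$. The word "polynomial" in a size bound refers to a fixed polynomial in the length of the input.

## 2 Background material

Let $F\colon\mathbb R^n\rightrightarrows\mathbb R^n$ with $0\in F(0)$. Following [2], we call $F$ *metrically regular*, *hemiregular*, or *strongly subregular* at the origin if, respectively,

$$d\big(z,F^{-1}(v)\big)\le\kappa\, d\big(v,F(z)\big),\qquad d\big(0,F^{-1}(v)\big)\le\kappa\|v\|,\qquad \|z\|\le\kappa\, d\big(0,F(z)\big)$$

for some $\kappa>0$ and all $z,v$ near zero. *Strong regularity* and *strong hemiregularity* add one requirement to the first two properties: for some neighborhood $U$ of zero, $F^{-1}(v)\cap U$ is a singleton for all $v$ near zero. All these properties are understood at the origin from now on.

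**Proposition 2.1 (regularity properties of homogeneous systems).** *For the mapping $F$ associated with* (1.1) *the following hold.*

(i) *$F$ is strongly subregular if and only if $S(0)=\{0\}$.*

(ii) *$F$ is hemiregular if and only if there is $t>0$ such that every $q$ admits $z\in S(q)$ with $t\|z\|\le\|q\|$. If $S(0)=\{0\}$, this is equivalent to surjectivity of $F$.*

(iii) *$F$ is strongly hemiregular if and only if every $S(q)$ has at most one point.*

(iv) *$F$ is strongly regular if and only if there is $t>0$ such that $t\|z-z'\|\le\|q-q'\|$ whenever $z\in S(q)$ and $z'\in S(q')$.*

**Proof.** The graph of $F$ is a closed cone, so local estimates and local uniqueness extend globally by scaling. If $S(0)=\{0\}$, compactness of the unit sphere gives $t>0$ such that $t\|z\|\le\|q\|$ whenever $z\in S(q)$. This proves (i), (ii), and necessity in (iii) and (iv).

For sufficiency, put $\mathcal N(x):=M\Pi_K(x)+x-\Pi_K(x)$. Then $\mathcal N(x)=v$ if and only if $x=z+v-Mz$ for some $z\in F^{-1}(v)$. If solutions are unique, $\mathcal N$ is injective. Its range is then an open cone containing zero, by invariance of domain, and hence is $\mathbb R^n$. So $S$ is single-valued everywhere, and (iii) and (iv) follow. △

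The class $\forall\exists\mathbb R$ consists of the decision problems that reduce in polynomial time, by many-one reductions in the bit model, to the truth of sentences $(\forall x\in\mathbb R^k)(\exists y\in\mathbb R^l)\,\Psi(x,y)$. Here $\Psi$ is a Boolean combination of polynomial equations and inequalities with integer coefficients. The class $\forall\mathbb R$ is defined in the same way with universal quantifiers only. We start from the following result of Schaefer and Štefankovič [20].

**Theorem 2.2 (a complete problem).** *It is $\forall\exists\mathbb R$-complete to decide sentences*

$$(\forall\beta\in[0,1]^k)(\exists\xi\in[0,1]^l)\quad f(\beta,\xi)=0, \tag{2.1}$$

*where $f$ is an integer polynomial whose degree is bounded by an absolute constant.*

Define

$$\varepsilon_0:=\tfrac12,\qquad \varepsilon_{j+1}:=\tfrac9{64}\,\varepsilon_j^2. \tag{2.2}$$

Then $0<\varepsilon_j\le2^{-2^j}$, and $\varepsilon_j$ is described by $j+1$ equations of degree at most two.

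**Lemma 2.3 (small numbers).** *Consider prenex formulas $\Psi(t)$ over the reals with integer coefficients, bounded degrees, and a bounded number of quantifier blocks. There is an index $j$, given by a fixed polynomial in the length of $\Psi$, with the following property: if $\Psi(t)$ holds for all sufficiently small $t>0$, then it holds for all $t\in(0,\varepsilon_j]$.*

**Proof.** By effective quantifier elimination [3, Theorem 14.16], $\Psi$ is equivalent to a quantifier-free formula in univariate integer polynomials whose coefficients have at most exponential bit length. By Cauchy's bound, for a polynomial $j$ none of the nonzero polynomials among them has a root in $(0,\varepsilon_j]$. △

We also use two classical facts on the Brouwer degree. For the first see [1]. The second is the continuation principle of [4, 17].

**Theorem 2.4 (degree and continuation).** *Let $\Omega\subset\mathbb R^m$ be a closed ball.*

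(i) *If the center of $\Omega$ is a local minimizer of a $C^1$ function $g$ and is its only critical point in $\Omega$, then $\deg(\nabla g,\operatorname{int}\Omega,0)=1$.*

(ii) *Let $T\colon[a,b]\times\Omega\to\mathbb R^m$ be continuous. Suppose that $T(s,y)\ne y$ on $[a,b]\times\partial\Omega$ and that $\deg(I-T(a,\cdot),\operatorname{int}\Omega,0)\ne0$. Then $\{(s,y)\mid T(s,y)=y\}$ has a connected subset that meets both $\{a\}\times\Omega$ and $\{b\}\times\Omega$.*

## 3 Upper bounds

**Theorem 3.1 (quantifier complexity of regularity properties).** *For rational $M$ and a block cone $K$, hemiregularity and surjectivity of $F$ belong to $\forall\exists\mathbb R$. Metric regularity, strong regularity, strong subregularity and strong hemiregularity of $F$ belong to $\forall\mathbb R$.*

**Proof.** The relation $z\in S(q)$ has a quantifier-free description of polynomial length. This settles surjectivity. By Proposition 2.1(i),(iii), it also settles strong subregularity and strong hemiregularity.

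In parts (ii) and (iv) of that proposition, the condition on $t$ is inherited by all smaller positive values. By Lemma 2.3, we may replace "there is $t>0$" by $t=\varepsilon_j$ with polynomial $j$. We introduce this number through universally quantified variables subject to (2.2). The result is a $\forall\exists$ sentence for hemiregularity and a universal sentence for strong regularity.

For metric regularity we use the neighborhood coderivative criterion [18, Theorem 4.5] and homogeneity. They show that $F$ is metrically regular if and only if, for some $t>0$, every regular normal $(z^*,-v^*)$ at every point of $\operatorname{gph}F$ satisfies $t\|v^*\|\le\|z^*\|$. The graph of $F$ is an invertible linear image of a product of copies of two fixed semialgebraic sets, the graphs of $N(\cdot;\mathbb R_+)$ and $N(\cdot;\mathbb L)$. Regular normals to products are computed factorwise. Hence the relation "is a regular normal at" has a quantifier-free description of polynomial length and bounded degree. We eliminate $t$ as before. △

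## 4 A stable fixed point form of a sentence

Fix a sentence (2.1). Put $m:=2l$ and, for $y\in\mathbb R^m$,

$$P(\beta,y):=f\big(\beta,2y_1-\tfrac12,\dots,2y_l-\tfrac12\big)^2+\sum_{i=1}^l\big((4y_i-2)^2+(4y_{l+i}-2)^2-1\big)^2 .$$

Then $P\ge0$, and $P\ge9$ for $y\notin(0,1)^m$. The sentence is true if and only if $P(\beta,\cdot)$ has a zero for every $\beta\in[0,1]^k$.

By Lemma 2.3 we can choose $\alpha:=\varepsilon_{j_1}$, with $j_1$ polynomial, so that $(m+3)\alpha\le1$ and, if (2.1) is false,

$$\text{there is }\beta^*\in[0,1]^k\text{ with }\ P(\beta^*,y)\ge(m+3)\alpha\ \text{ for all }y\in[0,1]^m. \tag{4.1}$$

Let $\gamma$ be the least even integer greater than $\deg P$, and set

$$P_\alpha(\beta,y):=P(\beta,y)+\alpha\sum_{i=1}^my_i^\gamma,\qquad T(\beta,y):=\Pi_{[0,1]^m}\big(y-\nabla_yP_\alpha(\beta,y)\big).$$

**Lemma 4.1 (stable witnesses).** *There is a polynomial index $j_2\ge j_1$ such that $\delta:=\varepsilon_{j_2}$ has the following property. If* (2.1) *is true, then for each $\beta\in[0,1]^k$ there is a closed ball $\Omega\subset(0,1)^m$ with*

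$$P(\beta,\cdot)\le(m+1)\alpha\ \text{ on }\Omega,\qquad \|y-T(\beta,y)\|>\delta\ \text{ on }\partial\Omega,\qquad \deg\big(I-T(\beta,\cdot),\operatorname{int}\Omega,0\big)=1.$$

**Proof.** Let $\Psi(t)$ state that for every $\beta\in[0,1]^k$ there are $\beta'\in[0,1]^k$ and a closed ball $\Omega\subset(0,1)^m$, with center $c$ and positive radius, such that

(a) $P_\alpha(\beta',y)>P_\alpha(\beta',c)$ and $y-T(\beta',y)=\nabla_yP_\alpha(\beta',y)\ne0$ for $y\in\Omega\setminus\{c\}$;

(b) $P(\beta,y)<(m+1)\alpha$ for $y\in\Omega$;

(c) $\|T(\beta,y)-T(\beta',y)\|+t<\|y-T(\beta',y)\|$ for $y\in\partial\Omega$.

By Theorem 2.4(i) and the linear homotopy allowed by (c), $\Psi(\delta)$ implies the assertion. With auxiliary variables for $\alpha$, $T$ and the norms, $\Psi$ has polynomial length, bounded degree, and three quantifier blocks. By Lemma 2.3, it suffices to prove $\Psi(t)$ for small $t>0$ when (2.1) is true.

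Fix $\beta'\in[0,1]^k$. The coercive polynomial $P_\alpha(\beta',\cdot)$ has a global minimizer $c$. Comparison with a zero of $P(\beta',\cdot)$ gives $P_\alpha(\beta',c)\le m\alpha$, so $c\in(0,1)^m$.

The critical point equations express each $y_i^{\gamma-1}$ as a polynomial of smaller total degree. Their quotient algebra is therefore finite-dimensional, and there are only finitely many critical points. Thus (a) holds on a small ball around $c$. If the ball is small enough, then (b) and (c) hold for all $\beta$ near $\beta'$ and all small $t$. Compactness of $[0,1]^k$ completes the proof. △

Compute an integer $L\ge1$, of polynomial bit length, such that on the unit cubes

$$|P(\beta,y)-P(\beta',y)|\le L\|\beta-\beta'\|_\infty,\qquad\|T(\beta,y)-T(\beta',y)\|\le L\|\beta-\beta'\|_\infty .$$

Put $A:=L+1$, and choose $\varepsilon:=\varepsilon_j$, with $j$ polynomial, so that

$$(20L+4)\,\varepsilon\le\delta\le\alpha. \tag{4.2}$$

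For $u=(u_0,\beta)\in[0,1]^{k+1}$ and $y\in[0,1]^m$ define

$$J(\beta,y):=\Pi_{[-\varepsilon,\varepsilon]}\big(P(\beta,y)-(m+2)\alpha\big),\qquad G(u,y):=A|2u_0-1|+J(\beta,y).$$

We compute $T$ and $G$ by a *circuit*. It has inputs $u\in[0,1]^{k+1}$ and nodes $y_1,\dots,y_N$. The first $m$ nodes are *free* in $[0,1]$, and $y$ continues to denote $(y_1,\dots,y_m)$. Each later node is of one of two types:

- *affine*: $y_i=\min\{1,g_i\}$, where $g_i$ is a rational affine function of the inputs and the earlier nodes that is nonnegative in every evaluation;
- *quadratic*: $y_i=\frac9{64}y_{\pi(i)}^2$, where $\pi(i)<i$.

All nodes take values in $[0,1]$. A function of $(u,y)$ is *represented* by a rational affine function of the inputs and nodes if the two agree in every evaluation.

**Lemma 4.2 (circuit representation).** *One can construct in polynomial time a circuit and affine functions $g_0,g_1,\dots,g_m$ that represent $G,T_1,\dots,T_m$, respectively.*

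**Proof.** By (2.2), the numbers $\alpha$ and $\varepsilon$ are values of nodes in a chain of quadratic nodes starting from the constant $\frac12$.

Let $g$ be affine in the variables constructed so far. Let $\Lambda$ exceed the sum of the absolute values of its coefficients, including the constant term. The node $\min\{1,1-g/\Lambda\}=1-g^+/\Lambda$ gives a representation of $g^+$. The affine node $(g+\Lambda)/(2\Lambda)$, followed by a quadratic node, gives one of $g^2$. We thus obtain maxima, minima and, by polarization, products.

Since the degrees are bounded, $T$ and $G$ need polynomially many such operations, nested to bounded depth. Hence all coefficients have polynomial bit length. △

## 5 Calibration

We now embed the circuit in a system in which every constant term may be perturbed.

The variables are the following:

- the nodes $y_1,\dots,y_N$, and a number $\zeta_i$ for each quadratic node;
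- the inputs $u_0,\dots,u_k$, and one more input $u_{k+1}$;
- a variable $\mu$;
- *switches* of four kinds: mode switches $\nu_1,\nu_2,\nu_3$, with sum $\nu$; control switches $c_i,c_i'$ for $0\le i\le N$; sample switches $d_1,d_2$; and ballast switches, specified below.

The *data* $p$ consist of a *level* $t_b$ for each switch $b$, a level $t_i$ for each node, a *tolerance* $\eta$, *heights* $a_0,\dots,a_{k+1}$, and *offsets*. The offsets are the numbers $e,e_0,\dots,e_N$ and, for each quadratic node, a pair $(o_i,o_i')\in\mathbb R\times\mathbb R^2$.

Put

$$E_0:=-\sum_{i=1}^Ny_i-\sum_{j=0}^{k+1}u_j,\qquad E_i:=\begin{cases}y_i-g_i&\text{if node } i\text{ is free or affine},\\ 4(y_i+1)-\zeta_i&\text{if node } i\text{ is quadratic},\end{cases}$$

$$\Phi_i:=E_i+B(\nu-4c_i-4c_i')+e_i\qquad(0\le i\le N).$$

A *state* for the data $p$ is a choice of the variables that satisfies

$$b\in\{0,t_b\}\ \text{ for each switch }b,\qquad\mu\in\{0,\eta\}, \tag{5.1}$$

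$$u_j=(a_j-\nu)^+\quad(0\le j\le k),\qquad u_{k+1}=(a_{k+1}-\Gamma\mu-\nu)^+, \tag{5.2}$$

$$\zeta_i=\max\{0,\,2o_i,\,o_i+\|v_i\|\},\quad\text{where }\ v_i:=\big(3(y_{\pi(i)}-d_1),\,4(y_i-1+d_2)\big)+o_i', \tag{5.3}$$

$$0\in\Phi_i+N\big(y_i;[0,t_i]\big)\qquad(1\le i\le N). \tag{5.4}$$

Note that $\zeta_i$ is the first coordinate of $\Pi_{\mathbb L}(2o_i,2v_i)$.

The *output* of a state is

$$H:=H_1+R\Big(1-\frac\nu3\Big)+\sum_{b\ \mathrm{ballast}}\omega_b\,b+\mu+e, \tag{5.5}$$

where

$$H_1:=g_0+W(u_{k+1}-1)+\sum_{i=0}^N\Phi_i^++\Theta\Big(d_1+d_2+\sum_{i=0}^N(c_i+c_i')\Big).$$

The *distortion* $\rho=\rho(p)$ is the largest of the numbers $|t_b-1|$, $|t_i-1|$, $|e_i|$, $|o_i|$, $\|o_i'\|$ and $(a_j-1)^+$. It involves neither $e$ nor $\eta$.

The constants are chosen as follows. Maxima are taken over nodes and inputs in $[0,2]$ and over $\zeta_i\in[0,10]$.

- $D$ is a common denominator of the coefficients of all the $g_i$, and $W:=A+3$.
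- $B$ and $\Theta$ are integers with $B\ge2\max_i\max|E_i|+2$ and $\Theta\ge\max|g_0|+W+1$.
- The ballast consists of three *banks*. Each bank has one switch of each weight $\omega_b=\pm2^i/D$, $0\le i\le i_0$.
- $R:=3(2^{i_0+1}-1)/D$ is the sum of the positive weights. We take $i_0$ so large that $R/3\ge\max|g_0|+W+4B(N+1)+\Theta(2N+4)$. Then $|H_1|\le R/3$ in all states with $\rho=0$ and $\eta\ge0$.

These constants have polynomial bit length. The constant $\Gamma\ge0$ will be fixed in Section 6.

We single out one ballast switch and denote its level by $t_*$. The data are *admissible* if $t_*=1$, $\rho\le1/100$ and $\eta\ge0$. In this section $O(\cdot)$ hides factors that are bounded by $2$ to a polynomial power and are *independent of $\Gamma$*.

A *pattern* specifies for each switch whether it is *on* ($b=t_b$) or *off* ($b=0$). It does not specify $\mu$. In the *working pattern*, the ballast switches of negative weight are on and all other switches are off. A *test pattern* is one in which at least one mode switch is on.

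**Lemma 5.1 (the working pattern).** *For admissible data, consider the working pattern with either choice of $\mu$. Put $\bar u=(\bar u_0,\beta):=\Pi_{[0,1]^{k+1}}(a_0,\dots,a_k)$ and $\bar y:=\Pi_{[0,1]^m}(y)$. There is a map $T_p\colon\mathbb R^m\to[0,2]^m$, jointly continuous in $(p,y)$, whose fixed points correspond bijectively to the states. The state depends continuously on $p$ and the fixed point. Moreover,*

$$T_p(y)=T(\beta,\bar y)+O(\rho)\quad\text{for all }y,$$

*and in each state*

$$H=G(\bar u,\bar y)+W(u_{k+1}-1)+\mu+e+O(\rho). \tag{5.6}$$

**Proof.** In this pattern $\Phi_i=E_i+e_i$, and $|u_j-\bar u_j|\le\rho$ for $j\le k$. Given $y\in\mathbb R^m$, assign the values $\Pi_{[0,t_i]}(y_i)$ to the free nodes, and solve (5.3)–(5.4) for the later nodes in order.

For an affine node the unique solution is $y_i=\Pi_{[0,t_i]}(g_i-e_i)$. Then $\Phi_i^+=(e_i-g_i)^+$.

For a quadratic node, $\Phi_i$ differs by at most $4\rho$ from

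$$4(y_i+1)-\sqrt{9y_{\pi(i)}^2+16(y_i-1)^2}.$$

This expression vanishes at $y_i=\frac9{64}y_{\pi(i)}^2$, is nonpositive at $0$, and exceeds $2$ at $\frac12$. The number $\zeta_i$ is $4$-Lipschitz in $y_i$ and nonincreasing on $[0,\frac12]$. So $\Phi_i$ is nondecreasing in $y_i$, with slope at least $4$ on $[0,\frac12]$. Hence (5.4) has a unique solution. It lies within $\rho$ of $\frac9{64}y_{\pi(i)}^2$, and $\Phi_i^+\le4\rho$.

These unique solutions depend continuously on $(p,y)$. There are polynomially many nodes, and all coefficients have polynomial bit length. By induction, every node is within $O(\rho)$ of its value in the exact evaluation at $(\bar u,\bar y)$.

Define $T_p(y)_i:=\Pi_{[0,t_i]}(g_i-e_i)$ for $i\le m$. The remaining relations (5.4) say precisely that $y=T_p(y)$, and the estimate for $T_p$ follows from Lemma 4.2.

In the exact evaluation $g_i\ge0$ for all free and affine nodes, and $E_0\le0$ always. Hence $\Phi_i^+=O(\rho)$ for all $i$ in any state. Finally, $R+\sum\omega_bb=O(\rho)$ in the working pattern. This gives (5.6). △

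Now take admissible data and a test pattern $\chi$. By the choice of $B$, we have $\Phi_i>0$ if $c_i$ and $c_i'$ are both off, and $\Phi_i<0$ otherwise. For $i\ge1$ this forces $y_i=0$ or $y_i=t_i$, respectively. So for each choice of $\mu$ there is exactly one state, and it depends continuously on $p$.

If $\rho=0$, then all inputs vanish and all nodes equal $0$ or $1$. Also $v_i\in\{0,\pm3\}\times\{0,\pm4\}$, so $\zeta_i$ is an integer. Therefore

$$H=h(\chi)+\mu+e\quad\text{when }\rho=0, \tag{5.7}$$

where $h(\chi)\in D^{-1}\mathbb Z$ depends only on the pattern. We call the test pattern $\chi$ *balanced* if $h(\chi)=0$.

One bank can produce every multiple of $1/D$ in $[-R/3,R/3]$. Hence every test pattern can be balanced by resetting its ballast. If all three mode switches are on, any one bank suffices.

**Lemma 5.2 (calibration).** *Let $p$ be admissible. Suppose that for every balanced test pattern we have $H<0$ when $\mu=0$, and $H>0$ when $\mu=\eta$. Then $\eta>0$ and $\rho+|e|=O(\eta)$.*

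**Proof.** Raising $\mu$ from $0$ to $\eta$ decreases $u_{k+1}$ by some $w\ge0$. It increases $\Phi_0^+$ by at most $w$ and changes no other variable. Since $W\ge1$, the output increases by at most $\eta$.

From now on let $\mu=0$. We have shown that

$$-\eta<H<0\quad\text{for every balanced test pattern}. \tag{5.8}$$

In particular $\eta>0$.

*Ballast levels.* Balance a pattern in which all mode switches are on, using only the third bank. Turning on switches of total weight zero in the first two banks preserves balance. By (5.8), $|\sum\omega_bt_b|<\eta$ for each such collection. Apply this to all pairs of weights $(2^i,-2^i)/D$ and all triples of weights $(2^i,2^i,-2^{i+1})/D$. It follows that the levels in the first two banks agree up to $O(\eta)$. The same holds for any two banks. Since $t_*=1$, every ballast level is $1+O(\eta)$.

Put $\Delta(\chi):=H-h(\chi)$. Resetting the ballast changes $\Delta$ by $O(\eta)$, so (5.8) yields

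$$\Delta(\chi)=O(\eta)\quad\text{for every test pattern }\chi. \tag{5.9}$$

Below, a superscript $0$ denotes the value of a quantity in the same pattern when $\rho=0$.

*Other switch levels.* Let $\chi_0$ be a pattern with all mode and control switches on and both sample switches off. Then all inputs vanish, all $\Phi_i$ are negative, and $y_i=t_i$. These facts persist if one mode, control or sample switch $b$ is flipped. The flip therefore changes $\Delta$ by $\pm\frac R3(t_b-1)$ or $\pm\Theta(t_b-1)$. By (5.9), $t_b=1+O(\eta)$.

*Node levels and heights.* Take any test pattern with $c_0$ and $c_0'$ off. Turning $c_0$ on removes the term $\Phi_0^+=\Phi_0$ and changes no node or input. Comparing the two patterns gives $\Phi_0-\Phi_0^0=O(\eta)$, that is,

$$\sum_{i=1}^N(y_i-y_i^0)+\sum_{j=0}^{k+1}u_j-e_0=O(\eta). \tag{5.10}$$

With all mode switches on and all control switches off, this reads $e_0=O(\eta)$. Turning on a single $c_i$, $i\ge1$, then gives $t_i=1+O(\eta)$. With exactly one mode switch on and all control switches off, (5.10) gives $\sum_j(a_j-\nu)^+=O(\eta)$. Thus $a_j\le1+O(\eta)$ for all $j$.

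*Offsets.* Applying (5.9) to $\chi_0$ now gives $e=O(\eta)$. Starting from $\chi_0$, turn off $c_i$ and $c_i'$ for one $i\ge1$, and set the sample switches arbitrarily. Among $\Phi_0,\dots,\Phi_N$, only $\Phi_i$ is then positive. So (5.9) gives $\Phi_i-\Phi_i^0=O(\eta)$. For a free or affine node this says that $e_i=O(\eta)$.

For a quadratic node it says that

$$\zeta_i-\|v_i^0\|-e_i=O(\eta),\qquad\text{where }\ v_i=v_i^0+o_i'+O(\eta). \tag{5.11}$$

The four settings of the sample switches give $v_i^0=(3,0)$, $(0,-4)$, $(3,-4)$ and $(0,0)$. In the first three cases $\zeta_i=o_i+\|v_i\|$, and

$$0\le\|v_i^0+o_i'\|-\|v_i^0\|-\frac{\langle v_i^0,o_i'\rangle}{\|v_i^0\|}\le\frac{\|o_i'\|^2}6 .$$

Write $\kappa:=o_i-e_i$ and $o_i'=(\xi_1,\xi_2)$. Then each of the numbers

$$\kappa_1:=\kappa+\xi_1,\qquad\kappa_2:=\kappa-\xi_2,\qquad\kappa_3:=\kappa+\tfrac15(3\xi_1-4\xi_2)$$

has absolute value at most $O(\eta)+\|o_i'\|^2/6$. Since $2\kappa=3\kappa_1+4\kappa_2-5\kappa_3$, we get

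$$\|o_i'\|\le10\max\{|\kappa_1|,|\kappa_2|,|\kappa_3|\}\le O(\eta)+2\|o_i'\|^2.$$

As $\|o_i'\|\le1/100$, it follows that $o_i'=O(\eta)$ and $o_i-e_i=O(\eta)$.

In the fourth case $v_i=O(\eta)$, so $\zeta_i=2o_i^++O(\eta)$. Now (5.11) gives $|o_i|=2o_i^+-o_i=O(\eta)$. Hence also $e_i=O(\eta)$. △

## 6 Completeness of hemiregularity

**Theorem 6.1 (hemiregularity and the Q-property are $\forall\exists\mathbb R$-complete).** *Given a rational matrix $M$ and a block cone $K$, each of the following problems is $\forall\exists\mathbb R$-complete:*

(i) *to decide whether $F=M+N(\cdot;K)$ is hemiregular at the origin;*

(ii) *to decide whether* (1.1) *has a solution for every $q$.*

*Hardness holds by a reduction that produces only mappings $F$ that are strongly subregular at the origin.*

**Proof.** Membership is part of Theorem 3.1. Given a sentence (2.1), we construct in polynomial time a system (1.1) such that $S(0)=\{0\}$, and such that $F$ is surjective if and only if the sentence is true. By Theorem 2.2 and Proposition 2.1, this suffices.

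*Step 1: construction.* Let $C_0\ge1$ be a power of $2$, with polynomial exponent, that bounds the implied constants in Lemmas 5.1 and 5.2. These do not depend on $\Gamma$, so we may put

$$C:=2C_0^2,\qquad\Gamma:=1000\,C,\qquad\eta_0:=\frac1{8DW\Gamma}.$$

For $\sigma=\pm1$, define the *nominal data* $p^\sigma$ as follows. All levels equal $1$, all offsets other than $e$ vanish, and

$$\eta=\eta_0,\qquad e=-\frac{\eta_0}2,\qquad a_0=\frac{1+\sigma}2,\qquad a_1=\dots=a_k=0,\qquad a_{k+1}=1 .$$

Introduce multipliers $\lambda_0,\dots,\lambda_N$. For each quadratic node, introduce a vector $Z_i\in\mathbb R^3$ with first coordinate $\zeta_i$. Consider the complementarity conditions

$$\begin{gathered}0\le b\perp t_b-b\ge0,\qquad0\le\mu\perp\eta-\mu\ge0,\\ 0\le u_j\perp u_j-a_j+\nu\ge0\quad(j\le k),\qquad 0\le u_{k+1}\perp u_{k+1}-a_{k+1}+\Gamma\mu+\nu\ge0,\\ \mathbb L\ni Z_i\perp Z_i-2(o_i,v_i)\in\mathbb L,\qquad 0\le\lambda_0\perp\Phi_0+\lambda_0\ge0,\\ 0\le y_i\perp\Phi_i+\lambda_i\ge0,\qquad0\le\lambda_i\perp t_i-y_i\ge0\quad(1\le i\le N).\end{gathered} \tag{6.1}$$

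If the levels are positive and $\eta\ge0$, their solutions correspond exactly to the states, and $\Phi_i+\lambda_i=\Phi_i^+$ for all $i$. Replace $\Phi_i^+$ by $\Phi_i+\lambda_i$ in the output, which thereby becomes affine.

Let $z'$ be the vector of all variables in (6.1). Then (6.1) and the output take the form

$$K'\ni z'\perp M'z'+r'\in K',\qquad H=H'(z')+r_0 .$$

Here $K'$ is a block cone, and neither the matrix $M'$ nor the linear form $H'$ depends on the data. The vector of constant terms $r=(r',r_0)$ is an affine bijective function of $p$. One of its coordinates is $t_*$.

Let $r^\pm$ correspond to $p^{\pm1}$. Add a scalar pair $(z_0,w_0)$ and, for a parameter $x=(x',x_0)$, impose

$$K'\ni z'\perp M'z'+r'\in K',\qquad H'(z')+r_0=0,\qquad0\le z_0\perp w_0\ge0,\qquad\text{where }\ r:=z_0r^++w_0r^-+x. \tag{6.2}$$

The number $r_0^-$ lies in $D^{-1}\mathbb Z-\eta_0/2$, so it is nonzero. Solve the equation in (6.2) for $w_0$ and substitute. This yields a system (1.2) with $z=(z',z_0)$, $K=K'\times\mathbb R_+$, a rational matrix $M$ of polynomial size, and

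$$q=\Big(x'-\frac{x_0}{r_0^-}(r^-)',\ -\frac{x_0}{r_0^-}\Big).$$

The map $x\mapsto q$ is a linear bijection. We call $x$ *unsolvable* if (6.2) has no solution.

Complementarity of $z_0$ and $w_0$ means that $r=\tau r^\sigma+x$ for some $\tau\ge0$ and some sign $\sigma$. Let $x_*$ be the coordinate of $x$ that corresponds to $t_*$. If $\tau+x_*>0$, multiply $z'$ and $r$ by $\theta:=1/(\tau+x_*)$. The constant vector becomes

$$r^\sigma+\theta(x-x_*r^\sigma). \tag{6.3}$$

Its data $p^\sigma(\theta)$ are affine in $\theta$, have $t_*=1$, and equal $p^\sigma$ at $\theta=0$.

Put $\mathcal I:=[0,1/x_*]$ if $x_*>0$, and $\mathcal I:=[0,\infty)$ otherwise. If $\theta\in\mathcal I\setminus\{0\}$ and $p^\sigma(\theta)$ is admissible, then any state for $p^\sigma(\theta)$ with output zero gives a solution of (6.2).

*Step 2: undistorted data.* Suppose that $\rho=0$, $a_0,\dots,a_k\in[0,1]$, $a_{k+1}=1$, $0<\eta\le\eta_0$ and $e=-\eta/2$.

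In a test pattern, (5.7) gives $H=h(\chi)\pm\eta/2\ne0$. If all mode switches are off and some control or sample switch is on, then $H>0$. This follows from the choice of $\Theta$, since the ballast contributes at least $-R$.

The remaining patterns differ from the working pattern only in their ballast, which can only increase $H$. For them (5.6) gives

$$H\ge G\big((a_0,\dots,a_k),y\big)-(W\Gamma+1)\eta\ge G\big((a_0,\dots,a_k),y\big)-\frac\eta{4\eta_0}. \tag{6.4}$$

For nominal data we have $G\ge A-\varepsilon>1$. So no state has output zero, and all states of the working pattern have positive output.

*Step 3: strong subregularity.* Let $x=0$. By Step 2, there is no solution with $\tau>0$. If $\tau=0$, all constant terms in (6.1) vanish. The switches, $\mu$ and the nodes are then zero, and hence so are the inputs, the $Z_i$ and $\lambda_0$. The equation in (6.2) reduces to $\sum_i\lambda_i=0$. Thus $z=0$, and $S(0)=\{0\}$.

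*Step 4: a false sentence gives an unsolvable parameter.* Take $\beta^*$ from (4.1). Let $x$ be the constant vector of the data with $\rho=0$ and

$$a_0=\tfrac12,\qquad(a_1,\dots,a_k)=\beta^*,\qquad a_{k+1}=1,\qquad\eta=\varepsilon\eta_0,\qquad e=-\eta/2 .$$

Then $x_*=1$, so every solution of (6.2) comes from a state for some $p^\sigma(\theta)$ with $0<\theta\le1$. These data are of the kind considered in Step 2, with

$$|2a_0-1|=1-\theta,\qquad(a_1,\dots,a_k)=\theta\beta^*,\qquad\eta=(1-\theta+\theta\varepsilon)\eta_0 .$$

By (4.1), $J(\beta^*,\cdot)=\varepsilon$. Hence

$$G\ge A(1-\theta)+\varepsilon-L(1-\theta)=1-\theta+\varepsilon .$$

The right-hand side of (6.4) is therefore positive. No state has output zero, and $x$ is unsolvable.

*Step 5: every unsolvable parameter is calibrated.* Let $x$ be unsolvable, and fix $\sigma$. Call $\theta\in\mathcal I$ *good* if $\rho\le1/100$ and $0\le\eta\le1/C$ along $p^\sigma([0,\theta])$. The good points form a closed subinterval of $\mathcal I$ that contains $0$.

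Let $\theta$ be good. In a balanced test pattern the nominal output is $-\eta_0/2$ for $\mu=0$ and $\eta_0/2$ for $\mu=\eta$. The output is continuous along $[0,\theta]$ and cannot vanish, so it keeps its sign. Lemma 5.2 gives $\eta>0$ and $\rho+|e|\le C_0\eta$ at $\theta$.

From now on we use the working pattern with $\mu=\eta$. The estimates of Lemma 5.1 become

$$\|T_p(y)-T(\beta,\bar y)\|\le C\eta,\qquad\big|H-G(\bar u,\bar y)-W(u_{k+1}-1)\big|\le C\eta. \tag{6.5}$$

The maps $T_p$ are uniformly bounded, so Theorem 2.4(ii) applies on a large ball. It gives a connected set of states that joins the parameter values $0$ and $\theta$. On this set the output is positive at $0$, by Step 2, and it never vanishes. Some state at $\theta$ thus has $H>0$. Since $J\le\varepsilon$, (6.5) gives

$$0<A|2\bar u_0-1|+\varepsilon+W(u_{k+1}-1)+C\eta .$$

As $W=A+3$ and $C\eta\le1$, this excludes $u_{k+1}=0$. Hence $W(u_{k+1}-1)$ equals

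$$\psi:=W(a_{k+1}-1-\Gamma\eta),$$

which is an affine function of $\theta$. Using $a_{k+1}\le1+C\eta$, we obtain

$$-A|2\bar u_0-1|-\varepsilon-C\eta<\psi\le-999\,WC\eta. \tag{6.6}$$

In particular $C\eta<1/998$, and so $\rho<1/100$. Thus all the inequalities that define goodness are strict at $\theta$. The good interval is therefore also open in $\mathcal I$, and every $\theta\in\mathcal I$ is good.

Suppose that $x_*\le0$. Fix a test pattern with $\mu=0$. By the bounds just proved, its vector $z'$ and its output stay bounded as $\theta\to\infty$. Undoing the normalization divides both by $\theta$, while $\tau=1/\theta-x_*$ tends to $-x_*\ge0$. The limit solves (6.2), a contradiction. Hence $x_*>0$, and after scaling $x$ we may assume that $x_*=1$.

*Step 6: the crossing point.* The segments $p^{+1}([0,1])$ and $p^{-1}([0,1])$ now share their endpoint at $\theta=1$. Along their union $a_0$ passes continuously from $1$ to $0$. So $a_0=\frac12$ at $p^\sigma(\theta^*)$ for some $\sigma$ and some $\theta^*\in(0,1]$.

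On this segment put $\theta=(1-s)\theta^*$, $0\le s\le1$, and regard all data as affine functions of $s$. Then $|2\bar u_0-1|=s$.

At $s=0$, (6.6) gives $C\eta<\varepsilon$ and $\psi>-2\varepsilon$. At $s=1$ the data are nominal, so $C\eta\le\frac14$ and $\psi\ge-\frac14$. Consequently

$$0<C\eta(s)\le\varepsilon+\frac s4,\qquad\psi(s)\ge-2\varepsilon-\frac s4. \tag{6.7}$$

For $1\le j\le k$, the height $a_j$ is $\theta$ times its value at $\theta=1$, and that value is at most $2$. Therefore

$$\|\beta(s)-\beta(0)\|_\infty\le2s. \tag{6.8}$$

*Step 7: a true sentence leaves no unsolvable parameter.* Suppose that (2.1) is true and $x$ is unsolvable. Take the ball $\Omega$ of Lemma 4.1 for $\beta(0)$. Let $0\le s\le10\varepsilon$ and $y\in\Omega$. By (6.5), (6.7), (6.8) and (4.2),

$$\|T_{p(s)}(y)-T(\beta(0),y)\|\le\tfrac72\varepsilon+20L\varepsilon<\delta,$$

$$P(\beta(s),y)\le(m+1)\alpha+20L\varepsilon\le(m+2)\alpha-\varepsilon .$$

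The first estimate shows that $T_{p(s)}$ has no fixed point on $\partial\Omega$, and that $I-T_{p(s)}$ has degree one. By Theorem 2.4(ii), there is a connected set of states with $y\in\Omega$ that joins $s=0$ to $s=10\varepsilon$.

The second estimate shows that $J=-\varepsilon$ on this set. So there

$$\big|H-(As-\varepsilon+\psi)\big|\le C\eta .$$

At $s=0$, (6.6) gives $H\le-\varepsilon+\psi+C\eta<0$. At $s=10\varepsilon$, (6.7) gives $H\ge s/2-4\varepsilon>0$.

Hence some state has output zero. Its parameter $\theta=(1-s)\theta^*$ is positive, because $10\varepsilon<1$. This contradicts the unsolvability of $x$ and completes the proof. △

The coderivative criterion expresses metric regularity of (1.1) by a universal sentence of polynomial length, as the proof of Theorem 3.1 shows. Theorem 6.1 gives the exact condition under which the same can be done for hemiregularity.

**Corollary 6.2 (universal criteria for hemiregularity).** *The following are equivalent:*

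(i) *some polynomial-time algorithm assigns to each rational system* (1.1) *over a block cone a universal sentence over the reals that is true exactly when $F$ is hemiregular at the origin;*

(ii) $\forall\exists\mathbb R=\forall\mathbb R$.

*Moreover,* (ii) *already follows if the algorithm is correct on strongly subregular systems.*

**Proof.** Assertion (i) says that hemiregularity belongs to $\forall\mathbb R$. Apply Theorem 6.1. △

The last consequence needs no assumption from complexity theory.

**Corollary 6.3 (exponentially long witnesses of failure).** *There are $c>0$ and a sequence of rational systems* (1.1) *over block cones, the $j$-th of size polynomial in $j$, with the following properties for all large $j$. The mapping $F$ is strongly subregular but not hemiregular at the origin, and every rational $q$ with $S(q)=\emptyset$ has bit length at least $c\,2^j$.*

**Proof.** Fix a false sentence (2.1), and carry out the construction with $\varepsilon=\varepsilon_j$ for large $j$. All size bounds become polynomial in $j$. Steps 3 and 4 give the first two properties.

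Steps 5 and 6 do not use the truth of the sentence. So for any unsolvable parameter, the tolerance at the crossing point lies in $(0,2^{-2^j}]$ by (6.7). By (6.3), this tolerance is obtained by a bounded number of arithmetic operations from coordinates of $q$ and rational numbers of length polynomial in $j$. If $q$ is rational, the tolerance is rational with denominator at least $2^{2^j}$. The bound follows. △

**Remark 6.4 (scope of the results).** (i) Rational unsolvable parameters do exist in Corollary 6.3, because strong subregularity makes the range of $F$ closed.

(ii) The conclusion of Corollary 6.3 is impossible for $K=\mathbb R^n_+$. There the range of $F$ is a finite union of polyhedral cones, each defined by inequalities of polynomial bit length. If its complement is nonempty, it contains a point of polynomial bit length.

(iii) The reduction uses one factor $\mathbb L$ for each quadratic node. It makes no assertion about a fixed number of second-order cones, or about the full semidefinite cone, where the off-diagonal blocks of the parameter are perturbed as well.

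## References

[1] Amann, H.: A note on degree theory for gradient mappings. Proc. Amer. Math. Soc. 85, 591–595 (1982)

[2] Aragón Artacho, F.J., Mordukhovich, B.S.: Enhanced metric regularity and Lipschitzian properties of variational systems. J. Global Optim. 50, 145–167 (2011)

[3] Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)

[4] Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. Summa Brasil. Math. 4, 183–191 (1960)

[5] Bürgisser, P., Cucker, F.: Exotic quantifiers, complexity classes, and complete problems. Found. Comput. Math. 9, 135–170 (2009)

[6] Cibulka, R., Fabian, M., Kruger, A.Y.: On semiregularity of mappings. J. Math. Anal. Appl. 473, 811–836 (2019)

[7] Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)

[8] Coxson, G.E.: The P-matrix problem is co-NP-complete. Math. Program. 64, 173–178 (1994)

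[9] Etessami, K., Yannakakis, M.: On the complexity of Nash equilibria and other fixed points. SIAM J. Comput. 39, 2531–2597 (2010)

[10] Froese, V., Grillo, M., Skutella, M.: Complexity of deciding injectivity and surjectivity of ReLU neural networks. arXiv:2405.19805 (2024)

[11] Ghorbal, K., Kozaily, C.: On covering Euclidean space with Q-arrangements of cones. arXiv:2203.12333 (2022)

[12] Gowda, M.S., Sznajder, R., Tao, J.: Some P-properties for linear transformations on Euclidean Jordan algebras. Linear Algebra Appl. 393, 203–232 (2004)

[13] Jungeblut, P., Kleist, L., Miltzow, T.: The complexity of the Hausdorff distance. Discrete Comput. Geom. 71, 177–213 (2024)

[14] Kelly, L.M., Watson, L.T.: Q-matrices and spherical geometry. Linear Algebra Appl. 25, 175–189 (1979)

[15] Klatte, D., Kummer, B.: Nonsmooth Equations in Optimization. Kluwer, Dordrecht (2002)

[16] Kruger, A.Y.: About stationarity and regularity in variational analysis. Taiwan. J. Math. 13, 1737–1785 (2009)

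[17] Leray, J., Schauder, J.: Topologie et équations fonctionnelles. Ann. Sci. École Norm. Sup. 51, 45–78 (1934)

[18] Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, I: Basic Theory. Springer, Berlin (2006)

[19] Pratihar, S., Gowda, M.S., Sivakumar, K.C.: Linear complementarity properties of some classes of banded matrices. arXiv:2603.10322 (2026)

[20] Schaefer, M., Štefankovič, D.: Beyond the existential theory of the reals. Theory Comput. Syst. 68, 195–226 (2024); arXiv:2210.00571
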